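# A Short Analysis of Quickest-To-Ultimate for Discretely Convex Incremental Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental problem asks for an ordering of a ground set that maximizes the total value of its prefixes. Goemans and Unda proved that the algorithm Quickest-To-Ultimate attains a fraction $(9+\sqrt{21})/15$ of the optimum whenever the valuation satisfies four axioms, the main one being a form of discrete convexity. We give a short, self-contained proof of this tight guarantee under the same axioms. It uses a single consequence of convexity and ends by completing a square, which replaces the seven-parameter optimization in the original analysis.

## 1 Introduction

When a network is built one link at a time, it is in service long before it is finished, and the order of construction matters. Incremental optimization models this by giving credit for every partial solution. Kalinowski, Matsypura and Savelsbergh [2] studied such a model for flows and bipartite matchings. Goemans and Unda [1] then gave the axiomatic treatment that we follow here.

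Let $E$ be a set of $q$ elements and let $v$ be a valuation on its subsets. The *incremental valuation problem* asks for a bijection $\sigma:E\to\{1,\dots,q\}$ maximizing

$$f(\sigma)=\sum_{j=0}^{q} v(\{e\in E:\sigma(e)\le j\}).$$

The axioms of [1] are the following.

**(A1)** Every value of $v$ is a nonnegative integer.

**(A2)** $v(A)\le v(A\cup\{e\})\le v(A)+1$ for all $A\subseteq E$ and $e\in E\setminus A$.

**(A3)** Each integer $j$ with $v(\emptyset)\le j\le v(E)$ is the value of a set of at most $j$ elements.

**(A4)** *Discrete convexity.* If $v(C)-v(A)>1$, then some set $B$ satisfies
$$v(B)=v(A)+1\quad\text{and}\quad |B|-|A|\le\frac{|C|-|A|}{v(C)-v(A)}.$$
When $A\subseteq C$, such a $B$ exists with $A\subseteq B\subseteq C$.

The algorithm commits to a smallest set of full value and builds it greedily. Ties are broken arbitrarily.

> **Algorithm 1: Quickest-To-Ultimate**
>
> 1. Choose a smallest $O\subseteq E$ with $v(O)=v(E)$, and let $F=\emptyset$.
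> 2. For $i=1,\dots,v(E)-v(\emptyset)$: choose a smallest $D\subseteq O\setminus F$ with $v(F\cup D)\ge v(\emptyset)+i$, append its elements to the ordering, and replace $F$ by $F\cup D$.
> 3. Append the remaining elements of $E$.

We write $f_{alg}$ for the value of this ordering and $f_{opt}$ for the optimum. Our purpose is to reprove the main result of [1].

▶ **Theorem 1** (Goemans and Unda). *If $v$ satisfies (A1)–(A4), then $f_{alg}\ge\gamma f_{opt}$, where*
$$\gamma=\frac{9+\sqrt{21}}{15}>0.9055.$$

It is convenient to express the constant through $\varepsilon=(5-\sqrt{21})/4$, for which

$$\gamma=\frac1{1+\varepsilon},\qquad 10\varepsilon-4\varepsilon^2=1,\qquad 0<\varepsilon<\tfrac12. \tag{1}$$

The entire proof is in Section 4, which does not depend on the sections in between. Section 2 checks the axioms for matchings. Section 3 compares our argument with earlier ones and recalls why $\gamma$ is best possible for this algorithm.

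## 2 Problems Covered by the Axioms

The axioms hold for the unweighted incremental versions of matching, matroid intersection and stable set in claw-free graphs [1, Section 2]. We need only matchings, and only for tightness. For completeness we carry out the symmetric-difference argument suggested in [1].

▶ **Proposition 2.** *Given a graph $(V,E_0\cup E)$, let $v(F)$ be the matching number of $(V,E_0\cup F)$ for $F\subseteq E$. Then $v$ satisfies (A1)–(A4).*

**Proof.** Axioms (A1) and (A2) are immediate. For (A3), take the edges in $E$ of a matching of size $j$, and delete elements until the value is exactly $j$.

For (A4), let $I$ and $J$ be maximum matchings in $E_0\cup A$ and $E_0\cup C$, and put $g=|J|-|I|$. In each component of $I\triangle J$, the numbers of edges from $I$ and from $J$ differ by at most one. Hence the components can be split into $g$ groups, each with exactly one more edge from $J$ than from $I$. Switching $I$ on one group at a time gives $g$ matchings of size $|I|+1$, whose incidence vectors average to $(1-1/g)\chi(I)+\chi(J)/g$.

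One of these matchings has at most $|A|+(|C|-|A|)/g$ edges in $E$, and we let $B$ consist of those edges. If $A\subseteq C$, we instead pick one with at most $|C\setminus A|/g$ edges in $E\setminus A$, and add those edges to $A$ to form $B$. In both cases $v(B)\ge v(A)+1$. Deleting elements, from $B\setminus A$ in the second case, gives equality. ◀

## 3 Earlier Analyses of Quickest-To-Ultimate

Algorithm 1 comes from [2], where it is shown to attain $1/2$ of the optimum for unit-capacity flows and $3/4$ for bipartite matchings. The only earlier proof of Theorem 1 that we know is the one in [1]. (Unda's thesis [3] treats incremental problems more broadly; we have not been able to consult its full text.) That proof bounds $f_{opt}$ and $f_{alg}$ by quadratic expressions, solving an integer quadratic program along the way. It then maximizes their ratio over seven integer parameters, by a scaling argument, two shifting arguments and a case distinction.

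Several of our ingredients come from these papers. Accounting by the time at which each value is reached, treating the final value separately, and the monotonicity of the greedy increments all appear in [2, Lemmas 1–3] and again in [1]. Our Lemma 3 is close to [2, Lemma 4]. The ideas of isolating the one-element increments and of counting the elements outside $O$ are from [1].

The simplification comes from three changes.

- Lemma 5 applies the local-optimality argument of [1, Lemma 6] directly to an arbitrary competing set. This removes the auxiliary sequence of minimum cardinalities, its convexity, and the largest set all of whose elements add value.
- Lemma 4, an averaging estimate, takes the place of the integer quadratic program.
- We bound the *difference* $f_{opt}-f_{alg}$, and discard all lower-order terms as they arise. One polynomial identity then finishes the proof for instances of every size.

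### 3.1 A tight family

The following instances are those of [1, Section 3.1]. Take $n$ disjoint paths with three edges each. The middle edges form $E_0$ and the $2n$ outer edges belong to $E$. For some $b<n$, add $b$ further edges to $E$ that link $b+1$ of the paths end to end. Let $v$ be as in Proposition 2, so that $v(\emptyset)=n$, $v(E)=2n$ and $q=2n+b$.

The outer edges form the only perfect matching, so they form $O$. Algorithm 1 therefore reaches value $n+i$ at time $2i$, and $f_{alg}=3n^2+2bn+n$.

Another ordering takes the $b$ links, then the outer edges of the unlinked paths in pairs, and then the rest. It reaches value $n+i$ at time $2i-\min(i,b)$ for $i<n$, and value $2n$ at time $2n+b$. Thus
$$f_{opt}-f_{alg}\ge\sum_{i=1}^{n-1}\min(i,b)-b=bn-\frac{b(b+3)}2 .$$
Let $\beta=1-2\varepsilon$ and $b=\lfloor\beta n\rfloor$. As $n\to\infty$, the right-hand side divided by $f_{alg}$ tends to $(\beta-\beta^2/2)/(3+2\beta)$, which equals $\varepsilon$ by (1). So $\gamma$ cannot be increased, even for matchings in forests.

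## 4 Analysis

Write $m=v(\emptyset)$ and $M=v(E)$. For $m<j\le M$, let $T_j(\sigma)$ be the length of the shortest prefix of $\sigma$ with value at least $j$. Exactly $T_j(\sigma)$ prefixes have value below $j$, so

$$f(\sigma)=(q+1)M-\sum_{j=m+1}^{M}T_j(\sigma). \tag{2}$$

Call $|D|$ the *length* of an iteration of Algorithm 1. By the minimality of $D$ and (A2), each iteration raises the value by exactly one, and does so with its last element. The final set $F$ is a subset of $O$ with value $M$, so it equals $O$.

Discrete convexity is used only in the next lemma.

▶ **Lemma 3.** *If an iteration starts from $F$ and has length $\delta$, then*
$$\delta\,\bigl(v(Y)-v(F)\bigr)\le|Y\setminus F|\qquad\text{whenever }F\subseteq Y\subseteq O.$$

**Proof.** Let $g=v(Y)-v(F)$. The case $g=0$ is trivial. If $g=1$, then $Y\setminus F$ is a candidate for $D$. If $g>1$, then (A4) with $A=F$ and $C=Y$ gives a candidate $B\setminus F$ of size at most $|Y\setminus F|/g$. ◀

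For consecutive iterations of lengths $\delta$ and $\delta'$, take $Y$ to be the set reached after both. The lemma gives $2\delta\le\delta+\delta'$, so the lengths are nondecreasing.

In particular, the iterations of length one come first. Let $S$ be the set they build and let $s=|S|$, so that $v(S)=m+s$. If there are no other iterations, the algorithm reaches each value $m+i$ at time $i$, which is optimal by (A2). We may therefore assume that $r=M-v(S)\ge1$ iterations remain, with lengths $2\le\delta_1\le\dots\le\delta_r$. Put
$$\ell=\delta_1+\dots+\delta_r=|O|-s.$$

We compare both the algorithm and its competitors with a reference schedule that reaches value $v(S)+i$ at time $s+2i$.

### 4.1 Delay of the algorithm

The algorithm reaches value $v(S)+i$ at time $s+2i+z_i$, where $z_i=\sum_{j\le i}(\delta_j-2)$. Define
$$t=z_r=\ell-2r,\qquad Z=z_1+\dots+z_{r-1}.$$

▶ **Lemma 4.** $2Z\le rt$ *and* $2Z\le t^2$.

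**Proof.** Let $h$ be the number of indices $j$ with $\delta_j\ge3$. Then $h\le r$ and $h\le t$, so it suffices to show $2Z\le ht$. This is clear if $h=0$. Otherwise, the nonzero numbers $\delta_j-2$ are the last $h$, they are nondecreasing, and they sum to $t$. Hence $z_i=0$ for $i\le r-h$, and $z_{r-h+j}\le jt/h$ for $1\le j\le h$. Summing over $j<h$ gives $Z\le(h-1)t/2$. ◀

### 4.2 Lead of a competitor

A competitor can get ahead of the reference schedule only to the extent that there are elements outside $O\setminus S$. There are $q-\ell$ such elements, and we set
$$k=\min(r,\;q-\ell).$$

▶ **Lemma 5.** *If $1\le i\le r$ and $X\subseteq E$ has $v(X)\ge v(S)+i$, then $|X|\ge s+2i-\min(i,k)$.*

**Proof.** Let $Y=S\cup(X\cap O)$. Since $\delta_1\ge2$, Lemma 3 with $F=S$ gives $v(Y)-v(S)\le|X\cap O|/2$. By (A2), $v(X)\le v(Y)+|X\setminus O|$. Therefore
$$2i\le|X\cap O|+2|X\setminus O|=|X|+|X\setminus O|\le|X|+q-s-\ell,$$
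that is, $|X|\ge s+2i-(q-\ell)$. Also $|X|\ge v(X)-m\ge s+i$ by (A2). These two bounds give the claim, because $\min(i,q-\ell)=\min(i,k)$ for $i\le r$. ◀

### 4.3 The approximation guarantee

**Proof of Theorem 1.** We first bound the loss. No ordering reaches any of the values $m+1,\dots,m+s$ sooner than the algorithm does, by (A2). The same holds for the value $M$, by the choice of $O$. For $1\le i<r$, Lemma 5 shows that an ordering reaches $v(S)+i$ at most $z_i+\min(i,k)$ steps before the algorithm. Since $\sum_{i=1}^{r-1}\min(i,k)=kr-k(k+1)/2$, equation (2) gives

$$f_{opt}-f_{alg}\le Z+kr-\frac{k^2}{2}. \tag{3}$$

Next we bound the value obtained. Again by (2),
$$
\begin{aligned}
f_{alg}&=(q+1)M-\sum_{i=1}^{s}i-\sum_{i=1}^{r-1}(s+2i+z_i)-(s+\ell)\\
&\ge(q+1)M-s(s+r)-r^2-Z-\ell .
\end{aligned}
$$
Axiom (A3) gives $M\ge|O|=s+\ell$. Using also $s+r\le q$, and then $q\ge\ell+k$, we get

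$$f_{alg}\ge q\ell-r^2-Z\ge\ell^2+k\ell-r^2-Z. \tag{4}$$

Now combine (3) and (4), complete the square in $k$, and substitute $\ell=2r+t$ outside the square:

$$
\begin{aligned}
2\bigl((1+\varepsilon)f_{alg}-f_{opt}\bigr)
&\ge 2\varepsilon(\ell^2+k\ell-r^2)-2kr+k^2-2(1+\varepsilon)Z\\
&=(k-r+\varepsilon\ell)^2+2\varepsilon(\ell^2-r^2)-(r-\varepsilon\ell)^2-2(1+\varepsilon)Z\\
&=(k-r+\varepsilon\ell)^2+(10\varepsilon-4\varepsilon^2-1)\,r^2+(10\varepsilon-4\varepsilon^2)\,rt\\
&\qquad+\varepsilon(2-\varepsilon)\,t^2-2(1+\varepsilon)Z .
\end{aligned}
$$

By (1), the coefficient of $r^2$ is $0$ and that of $rt$ is $1$. The last expression therefore equals
$$(k-r+\varepsilon\ell)^2+(rt-2Z)+\varepsilon\bigl((2-\varepsilon)t^2-2Z\bigr).$$
All three terms are nonnegative, the last two by Lemma 4. Hence $f_{alg}\ge f_{opt}/(1+\varepsilon)=\gamma f_{opt}$. ◀

The three terms vanish when $t=0$ and $k=(1-2\varepsilon)r$. These are the limiting proportions of the family in Section 3.1, where $s=0$, $r=n$ and $k=b$.
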